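# The exact constant of quantum leftover hashing for generic sources below the critical rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regula and Cheng showed that the quantum leftover hash lemma gives the trace-distance error of 4\*-universal hashing up to a factor of three. We determine how much of this factor is real for i.i.d. finite-dimensional sources, rates below the critical rate, and $k$\*-universal hash families with $k\to\infty$, which include random binning. For almost every source whose side information has dimension at least three, the ratio of the error to the leftover hash bound converges, as the block and key lengths grow, to

$$2^{7/2}\,3^{-9/4}=0.9551\ldots$$

The limit depends on neither the source nor the rate. In this regime, no bound that applies to random binning can therefore improve on the lemma asymptotically by more than 4.5%, or about 0.13 bits of key. The limit is $\sqrt{2/\pi}$ for classical side information and $8/(3\pi)$ for an intermediate, tracial class. For the remaining, periodic sources we obtain upper and lower bounds. The generic value arises as the best constant in the upper $L_1$ Khintchine inequality for free semicircular variables with positive matrix coefficients, which we also determine.

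## I. Introduction

Privacy amplification applies a random hash function $f:\mathcal X\to\mathcal Z$ to the classical part of a state $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho_x$. Writing $M=|\mathcal Z|$, its error is

$$\Delta=\mathbb E_f\,\tfrac12\big\|\rho^f_{ZE}-\tfrac{\mathbb 1_Z}{M}\otimes\rho_E\big\|_1 .$$

Successive versions of the leftover hash lemma [1–3] led to the bound of Regula and Tomamichel [4], which has since been applied to quantum key distribution [7]. Regula and Cheng [5] expressed this bound as the half-quadratic testing problem

$$\hat\pi=\max\Big\{\sum_x\operatorname{Tr}T_x\rho_x\ \Big|\ 0\le T_x\le\mathbb 1,\ \sum_xT_x^2\le\tfrac M4\mathbb 1\Big\}.$$

They proved that every 4\*-universal family with $|\mathcal X|\ge4$ and $M\ge2$ satisfies

$$\tfrac13\hat\pi\le\Delta\le\hat\pi. \tag{1}$$

This fixes the error exponent, which was found concurrently for random binning by Cheng, Gao, Li and Qiu [6].

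After (1), only a constant is left to gain for these families. When the error scales as $\sqrt M$, the factor of three corresponds to 3.17 bits of key. We ask where in this window the error of an i.i.d. source lies.

Earlier results do not locate it. Yassaee's refined analysis of classical soft covering [8] concerns polynomial prefactors. The non-commutative Khintchine inequalities [9] have been sharpened by Haagerup and Musat [10] and by Chuah, Liu and Mei [11], but their constants describe the worst coefficients. Even for one-bit random binning they leave a window of $\sqrt2$.

### 1. Summary of results

Consider $n$ copies of a finite-dimensional source and a rate below the critical rate. Let the key length tend to infinity, and let the hash families be $k_n$\*-universal with $k_n\to\infty$ arbitrarily slowly. The behaviour of $\Delta/\hat\pi$ is decided by how the operators $\rho_x$ commute with the state $\sigma$ that optimises the sandwiched collision entropy of a single copy (Theorem 1).

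| Source | Defining property | Limit of $\Delta/\hat\pi$ |
|---|---|---|
| classical | the $\rho_x$ commute | $\sqrt{2/\pi}=0.7978\ldots$ |
| tracial | not classical, but $\sigma$ commutes with all $\rho_x$ | $8/(3\pi)=0.8488\ldots$ |
| aperiodic | no $\sigma^{it}$ with $t\neq0$ commutes with all $\rho_x$ | $c_*=2^{7/2}3^{-9/4}=0.9551\ldots$ |

Almost every source with $|\mathcal X|\ge2$ and $\dim E\ge3$ is aperiodic. For the remaining, periodic sources, all limit points are at most $c_*$, and they approach $c_*$ as the period grows.

Random binning is $k$\*-universal for every $k$. Hence, for aperiodic sources in this regime, every leftover hash lemma is at least $(c_*-o(1))\hat\pi$, however much independence it assumes. For the sources and families in question, the constant $1/3$ in (1) can be replaced by $c_*-o(1)$ and by no larger limit.

The proof replaces the hash by free semicircular variables. In this free model we prove a one-shot upper bound with constant $c_*$ (Theorem 4), and show that tensor powers of every aperiodic source saturate it (Proposition 7). Both steps rely on the positivity of the $\rho_x$.

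Several of our tools come from earlier work. The link between hashing and Khintchine inequalities is from [5]. Variational formulas for determinants of matrix semicircular elements appear in [13, 14], and we derive the simple version we need. The passage to the free model adapts the resolvent method of Haagerup and Thorbjørnsen [15] and Lindeberg's method [18], in the spirit of the intrinsic freeness and universality theorems of [16, 17]. A conceptual precedent is Junge's embedding of the operator space $OH$ [12], which also uses free probability across many spectral scales.

## II. Preliminaries

### 1. Sources and collision entropies

Logarithms are natural. A **source** is a finite family $\rho=(\rho_x)$ of positive semidefinite matrices whose sum is invertible. The ratios we study are invariant under rescaling, so we do not require unit trace. Define

$$\eta(Y)=\sum_x\rho_xY\rho_x,\qquad q(Y)=\operatorname{Tr}Y^\dagger\eta(Y)=\sum_x\|\rho_x^{1/2}Y\rho_x^{1/2}\|_2^2 .$$

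Thus $\eta$ is both a positive map and a positive semidefinite operator on Hilbert–Schmidt space.

For a faithful state $\omega$, let $\mathcal J_\omega(Y)=\frac12(\omega Y+Y\omega)$. The **Bures norm** of a Hermitian family $(Y_x)$ is given by

$$\|Y\|_\omega^2=\sum_x\operatorname{Tr}Y_x\mathcal J_\omega^{-1}(Y_x)=\sum_{x,i,j}\frac{2|(Y_x)_{ij}|^2}{\omega_i+\omega_j},$$

with entries taken in an eigenbasis of $\omega$. This expression is convex in $\omega$, being the supremum of $\sum_x\operatorname{Tr}(2S_xY_x-\omega S_x^2)$ over Hermitian $S_x$. Since $\|\mathcal J_\omega(S)\|_1\le(\operatorname{Tr}\omega S^2)^{1/2}$, any orthonormal real random variables $\zeta_x$ satisfy

$$\mathbb E\Big\|\sum_x\zeta_xY_x\Big\|_1\le\|Y\|_\omega. \tag{2}$$

The measured and sandwiched collision entropies are given by [4]

$$N(\rho):=e^{-H_2^{\mathbb M,\uparrow}(X|E)/2}=\min_\omega\|\rho\|_\omega,\qquad e^{-\widetilde H_2^\uparrow(X|E)}=\min_\sigma q(\sigma^{-1/2}).$$

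Both minima are attained at faithful states, because the diagonal terms diverge at the boundary of the state space.

The gradient of $\|\rho\|_\omega^2$ in $\omega$ is $-\sum_x\mathcal J_\omega^{-1}(\rho_x)^2$, and $\mathcal J_\omega^{-1}$ is a positive map. A **Bures optimiser** $\omega$ is therefore characterised by

$$\rho_x=N(\rho)\,\mathcal J_\omega(\Lambda_x),\qquad\Lambda_x\ge0,\qquad\sum_x\Lambda_x^2=\mathbb 1. \tag{3}$$

The second problem minimises the convex form $q(W)$ under the strictly convex constraint $\operatorname{Tr}W^{-2}\le1$. Its optimiser $\sigma$, the **reference state**, is thus unique and is characterised by $\eta(\sigma^{-1/2})\propto\sigma^{3/2}$. We call $\rho$ **standardised** if it is scaled so that $q(\sigma^{-1/2})=1$. With $B_x=\sigma^{-1/4}\rho_x\sigma^{-1/4}$, we then have

$$\eta(\sigma^{-1/2})=\sigma^{3/2},\qquad\sum_xB_x^2=\sigma. \tag{4}$$

It follows that $\rho^{\otimes n}$ is standardised, with reference state $\sigma_n=\sigma^{\otimes n}$. We write $N_n=N(\rho^{\otimes n})$.

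The **critical rate** is

$$R_{\rm crit}=H(X|E)_{\tilde\rho},\qquad\tilde\rho_{XE}=\sum_x|x\rangle\langle x|\otimes B_x^2.$$

It is positive unless the $\rho_x$ have orthogonal supports.

### 2. Randomness extraction

A hash family is **$k$\*-universal** if $\Pr[f(x_1)=\dots=f(x_j)]=M^{1-j}$ for all $2\le j\le k$ and all distinct $x_1,\dots,x_j$.

Following [5], choose a uniform bin $z$ independently of $f$. A product of $j\le k$ distinct indicators $\mathbf 1[f(x)=z]$ has mean $M^{-j}$, so these indicators are $k$-wise independent. Setting $\xi_x=(M\mathbf 1[f(x)=z]-1)/\sqrt{M-1}$, we obtain

$$\Delta=\tfrac12\sqrt{M-1}\ \mathbb E\Big\|\sum_x\xi_x\rho_x\Big\|_1,\qquad\mathbb E\xi_x=0,\quad\mathbb E\xi_x^2=1,\quad|\xi_x|\le\sqrt M. \tag{5}$$

### 3. Four types of sources and the main theorem

The set of $t$ for which $\sigma^{it}$ commutes with every $\rho_x$ is a closed subgroup of $\mathbb R$, analogous to Connes' invariant $T$ [19].

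We call the source **aperiodic** if this subgroup is $\{0\}$, and **periodic** if it is $t_0\mathbb Z$ with $t_0>0$. If it is $\mathbb R$, we call the source **classical** when the $\rho_x$ commute and **tracial** otherwise. By uniqueness of $\sigma$, every commuting family is classical in this sense.

> **Theorem 1 (Exact constant of leftover hashing).** Fix a finite-dimensional classical–quantum state and $0<R<R_{\rm crit}$. Let $\Delta_n$ be the error on $n$ copies under a $k_n$\*-universal family with $2\le M_n\le e^{nR}$ outputs, where $k_n\to\infty$. Define
> $$r_n=\frac{\Delta_n}{\frac12\sqrt{M_n-1}\,N_n}.$$
> Then $r_n$ converges to $\sqrt{2/\pi}$ for classical sources, to $8/(3\pi)$ for tracial sources, and to $c_*=2^{7/2}3^{-9/4}$ for aperiodic sources. For periodic sources,
> $$c_*-\varepsilon(t_0)\le\liminf r_n\le\limsup r_n\le c_*,$$
> where $\varepsilon$ is a universal function that tends to zero as $t_0\to\infty$.
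>
> If $M_n\to\infty$, the same conclusions hold for $\Delta_n/\hat\pi_n$, where $\hat\pi_n$ is the bound $\hat\pi$ for $n$ copies and $M_n$ outputs.

For example, the four BB84 states with equal weights form a tracial source, with $\sigma=\mathbb 1/2$. For an aperiodic source, take $\rho_x=\frac13Z^x|\psi\rangle\langle\psi|Z^{-x}$, where $Z$ is the qutrit clock operator and $(|\psi_i|^2)_i=(\frac16,\frac26,\frac36)$. Here $\sigma\propto\operatorname{diag}(1,2,3)^{2/3}$, and aperiodicity follows because $\log3/\log2$ is irrational.

**Lemma 2.** *If $|\mathcal X|\ge2$ and $\dim E\ge3$, then Lebesgue-almost every source is aperiodic and has $R_{\rm crit}>0$.*

**Proof.** It suffices to consider positive definite $\rho_x$, for which $R_{\rm crit}>0$. By (4), every such source has the form $S^{1/4}B_xS^{1/4}$ with $B_x>0$ and $S=\sum_xB_x^2$. Its reference state is then $S/\operatorname{Tr}S$.

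Use $S$ and all but the last $B_x$ as coordinates. Almost every $S$ has distinct eigenvalues, with $\log(S_1/S_2)/\log(S_2/S_3)$ irrational. For each such $S$, almost every $B_1$ has no zero entry in the eigenbasis of $S$. These two properties imply aperiodicity. The map from the coordinates to the source is smooth between spaces of equal dimension, so it takes null sets to null sets. ∎

## III. Warm-up: The free model

Let $(s_x)$ be free standard semicircular variables with trace $\tau$, and define

$$X=\sum_x\rho_x\otimes s_x,\qquad F(\rho)=(\operatorname{Tr}\otimes\tau)|X|.$$

We use one standard fact about this model [15, 20]. For $y>0$, the matrix $V(y)=(\mathrm{id}\otimes\tau)(y+iX)^{-1}$ is positive definite and solves the Dyson equation

$$V^{-1}=y+\eta(V). \tag{6}$$

**Lemma 3 (Variational formula).** *We have $F(\rho)=\frac2\pi\int_0^\infty L(y)\,dy$, where*

$$L(y)=\min_{W>0}\Big\{\operatorname{Tr}\big[yW-\mathbb 1-\log(yW)\big]+\tfrac12q(W)\Big\}\ge0. \tag{7}$$

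*The unique minimiser is $V(y)$. Moreover, for every $Y\ge0$,*

$$L(y)\ge\operatorname{Tr}\log\big(\mathbb 1+\eta(Y)/y\big)-\tfrac12q(Y). \tag{8}$$

**Proof.** The objective is strictly convex, and its stationarity condition is (6). Hence $yL'(y)=-\operatorname{Tr}(\mathbb 1-yV)$.

The choices $W=\mathbb 1$ and $W=\mathbb 1/y$ show that $yL(y)\to0$ at $0$ and at $\infty$. Integration by parts gives

$$\int_0^\infty L\,dy=\int_0^\infty(\operatorname{Tr}\otimes\tau)\frac{X^2}{X^2+y^2}\,dy=\frac\pi2F(\rho).$$

For (8), insert $\frac12q(W)\ge\operatorname{Tr}W\eta(Y)-\frac12q(Y)$ into (7) and minimise over $W$. ∎

The first two constants of Theorem 1 can already be seen. Suppose that $\rho$ is standardised and $\sigma$ commutes with every $\rho_x$. Then (4) reads $\sum_x\rho_x^2=\sigma^2$. Thus $\sigma_n$ satisfies (3), and $N_n=1$.

Equation (6) is solved by a function of $\sigma$, for which it becomes the scalar semicircle equation $V^{-1}=y+\sigma^2V$. Consequently,

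$$F(\rho^{\otimes n})=\tau|s_1|=\frac8{3\pi}. \tag{9}$$

If the source is classical and $g_x$ are independent standard Gaussians, simultaneous diagonalisation gives

$$\mathbb E\Big\|\sum_xg_x\rho_x\Big\|_1=\sqrt{2/\pi}\,\operatorname{Tr}\sigma=\sqrt{2/\pi}, \tag{10}$$

and the same holds for all tensor powers.

## IV. The sharp constant in the free model

### 1. A Khintchine inequality for positive coefficients

For a faithful state $\omega$ with eigenvalues $\omega_i=e^{u_i}$, put $B_x^\omega=\omega^{-1/4}\rho_x\omega^{-1/4}$ and

$$\varphi_\omega(t)=\sum_x\operatorname{Tr}\big[B^\omega_x\omega^{it}B^\omega_x\omega^{-it}\big]=\sum_{x,i,j}|(B_x^\omega)_{ij}|^2e^{it(u_j-u_i)}.$$

Each trace pairs two positive matrices, so $\varphi_\omega\ge0$. The Fourier transform of $\nu(t)=1/\cosh(\pi t)$ is $1/\cosh(w/2)$, and therefore

$$\|\rho\|_\omega^2=\sum_{x,i,j}\frac{|(B_x^\omega)_{ij}|^2}{\cosh\frac{u_i-u_j}2}=\int\nu(t)\varphi_\omega(t)\,dt. \tag{11}$$

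For a smooth, exponentially decaying real function $f$, define $f_u=\omega^{-1/2}f(\log\omega-u)$ and $\hat f(t)=\int e^{itw}f(w)\,dw$. Plancherel's theorem gives

$$[f]^2:=\int q(f_u)\,du=\frac1{2\pi}\int|\hat f(t)|^2\varphi_\omega(t)\,dt. \tag{12}$$

The function and constants that determine $c_*$ are

$$h(w)=\frac{e^{w/2}}{1+e^{3w/2}},\qquad\kappa=\int h=\frac{4\pi}{3\sqrt3},\qquad b=\sqrt{\frac\kappa{2\pi}},\qquad c_*=\frac2\pi\kappa b.$$

Euler's beta integral gives $\hat h(t)=\frac{2\pi}3\big/\sin\frac{\pi(1+2it)}3$, so

$$|\hat h(t)|^2=\frac{3\kappa^2}{1+2\cosh(4\pi t/3)}\le\kappa^2\nu(t). \tag{13}$$

The inequality follows by comparing Taylor coefficients, since $\frac23(\frac43)^{2j}\ge1$ for $j\ge1$. Integration by parts also gives

$$\int e^{-w}\log(1+e^{3w/2})\,dw=\tfrac32\kappa. \tag{14}$$

> **Theorem 4 (Sharp free Khintchine inequality).** Every finite family of positive semidefinite matrices satisfies $F(\rho)\le c_*N(\rho)$. The constant $c_*$ is optimal.

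**Proof.** Restrict to the support of $\sum_x\rho_x$, scale so that $N(\rho)=1$, and let $\omega$ be a Bures optimiser. Since $\varphi_\omega\ge0$, equations (11)–(13) give

$$[h]^2\le\kappa^2/(2\pi)=\kappa b^2. \tag{15}$$

At $y=be^u$, use $W=b^{-1}e^{-u/2}h_u$ in (7). Then $yW=(\mathbb 1+(e^{-u}\omega)^{3/2})^{-1}$.

The trace term integrates over $y$ to

$$b\sum_i\omega_i\int\big[e^{-w}\log(1+e^{3w/2})-h(w)\big]dw=\tfrac12\kappa b.$$

The quadratic term integrates to $[h]^2/(2b)\le\frac12\kappa b$. Hence $F(\rho)\le\frac2\pi\kappa b=c_*$. Optimality will follow from Proposition 7. ∎

### 2. The measured entropy of many copies

**Lemma 5.** *Every standardised periodic or aperiodic source has $N_n=\Theta(n^{-1/4})$.*

**Proof.** The function $\varphi=\varphi_\sigma$ is the characteristic function of a symmetric random variable. This variable is not constant, because

$$2(1-\varphi(t))=\sum_x\|\sigma^{it}B_x-B_x\sigma^{it}\|_2^2. \tag{16}$$

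Let $S_n$ be a sum of $n$ independent copies of it. By the Kolmogorov–Rogozin inequality [21], $S_n$ lies in any given unit interval with probability $O(n^{-1/2})$. Equation (11) then gives

$$N_n^2\le\mathbb E\frac1{\cosh(S_n/2)}=O(n^{-1/2}).$$

For the lower bound, let $e^{u_i}$ be the eigenvalues of $\sigma_n$. By Chebyshev's inequality there is an interval $J$ of length $O(\sqrt n)$ such that the eigenvalues with $[u_i-1,u_i]\subset J$ sum to at least $1/2$.

For $u\in J$ and $a>0$, apply (8) with $y=ae^u$ and $Y=ae^{-u/2}\sigma_n^{-1/2}$. By (4), $\eta(Y)/y=(e^{-u}\sigma_n)^{3/2}$ and $q(Y)=a^2e^{-u}$. Thus

$$\int L\,dy\ge a\log2\int_Je^u\,\#\{i:u_i\ge u\}\,du-\frac{a^3|J|}2\ge\frac a5-\frac{a^3|J|}2.$$

Taking $a^2=1/(5|J|)$ gives $F(\rho^{\otimes n})=\Omega(n^{-1/4})$. The inequality in Theorem 4 transfers this bound to $N_n$. ∎

### 3. A matching lower bound

**Remark (Proof idea).** Inequality (13) is an equality only at $t=0$. We show that Theorem 4 is nearly tight whenever the measure $\nu\varphi_\omega\,dt$ of a Bures optimiser concentrates there. We do not compute this optimiser for $n$ copies. Instead, we find some $m\le n$ at which adding further copies barely decreases $N_m$, and this forces concentration. The next lemma allows the remaining $n-m$ copies to be attached afterwards.

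**Lemma 6 (Concentration implies tightness).** *Let $\rho$ be a source with Bures optimiser $\omega$, and let $\mu$ be the probability measure $N(\rho)^{-2}\nu(t)\varphi_\omega(t)\,dt$. Let $\rho'$ be a standardised source with reference state $\sigma'$. Suppose that $v\ge1$ bounds the variance of $\log\sigma'$ in the state $\sigma'$, and put*

$$\delta=\int\min\{vt^2,1\}\,e^{-\pi|t|/3}\,\mu(dt).$$

*Then $F(\rho\otimes\rho')\ge(c_*-\varepsilon_0(\delta))N(\rho)$, where $\varepsilon_0$ is a universal nondecreasing function with $\varepsilon_0(\delta)\to0$ as $\delta\to0$.*

**Proof.** Scale so that $N(\rho)=1$. In this proof $B_x$ stands for $B_x^\omega$. Fix $\ell>0$, let $C_\ell$ denote constants that depend only on $\ell$, and define

$$P_u=\mathbf 1\big[|\log\omega-u|\le\ell\big],\qquad\Gamma_u(f)=\sum_xB_xf(\log\omega-u)B_x=\omega^{-1/4}\eta(f_u)\omega^{-1/4}.$$

*Step 1: a local trace-norm estimate.* If $-Y\le Y'\le Y$, then

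$$q(Y)-q(Y')=\operatorname{Tr}(Y-Y')\eta(Y+Y')\ge0.$$

Since $P_u\le C_\ell h(\log\omega-u)$, Cauchy–Schwarz for $q$ shows that every $-P_u\le A\le P_u$ satisfies

$$\operatorname{Tr}A\Gamma_u(f)\le q(\omega^{-1/4}A\omega^{-1/4})^{1/2}q(f_u)^{1/2}\le C_\ell\,q(h_u)^{1/2}q(f_u)^{1/2}.$$

Maximising over $A$, integrating, and using (15) gives

$$\int\|P_u\Gamma_u(f)P_u\|_1\,du\le C_\ell[f]. \tag{17}$$

Moreover, $\nu(t)\ge e^{-\pi|t|}$, so (12) yields

$$|\hat f(t)|^2\le C\min\{vt^2,1\}e^{-4\pi|t|/3}\ \text{ for all }t\quad\Longrightarrow\quad[f]^2\le C\delta. \tag{18}$$

*Step 2: optimality of $\omega$.* Let $\chi(w)=e^{w/4}/\cosh(w/2)$. Then $(\omega^{1/2}\Lambda_x)_{ij}=\chi(u_i-u_j)(B_x)_{ij}$, so (3) reads

$$\sum_{x,j}\chi(u_i-u_j)\chi(u_l-u_j)(B_x)_{ij}(B_x)_{jl}=\omega_i\,\mathbf 1[i=l]. \tag{19}$$

For $a,c\in[-\ell,\ell]$, define

$$d_{a,c}(w)=h(w)-\kappa\,\frac{\chi(a-w)\chi(c-w)}{\int\chi(a-w')\chi(c-w')\,dw'}.$$

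We have $\int\chi^2=2\pi$. Whenever $u_i$ and $u_l$ lie within $\ell$ of $u$, equation (19) therefore gives

$$\big(\Gamma_u(h)-b^2\omega\big)_{il}=\Gamma_u(d_{u_i-u,\,u_l-u})_{il}. \tag{20}$$

Let $f$ be any of $d_{a,c}$, $\partial_ad_{a,c}$, $\partial_cd_{a,c}$ or $\partial_a\partial_cd_{a,c}$. It has integral zero and decays exponentially, so $|\hat f(t)|\le C_\ell|t|$.

The function $\chi$ is analytic and exponentially decaying on the strip $|\operatorname{Im}w|\le2\pi/3$. A contour shift, together with (13) for the term $h$, gives $|\hat f(t)|\le C_\ell e^{-2\pi|t|/3}$. Hence $[f]\le C_\ell\sqrt\delta$ by (18).

To remove the dependence of the function in (20) on $i$ and $l$, write

$$\begin{aligned}d_{a,c}=d_{-\ell,-\ell}&+\int\mathbf 1[a>a']\,\partial_1d_{a',-\ell}\,da'+\int\mathbf 1[c>c']\,\partial_2d_{-\ell,c'}\,dc'\\&+\iint\mathbf 1[a>a']\mathbf 1[c>c']\,\partial_1\partial_2d_{a',c'}\,da'dc',\end{aligned}$$

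with all integrals over $[-\ell,\ell]$. In (20), the indicators act as left and right multiplication by spectral projections of $\omega$. These do not increase the trace norm. Applying (17) to each term yields

$$\int\|P_u(\Gamma_u(h)-b^2\omega)P_u\|_1\,du\le C_\ell\sqrt\delta. \tag{21}$$

*Step 3: the second source.* Write the eigenvalues of $\sigma'$ as $\sigma'_j=e^{\bar w+w_j}$, where $\bar w=\operatorname{Tr}\sigma'\log\sigma'$. Then

$$\sum_j\sigma_j'|e^{itw_j}-1|^2\le\min\{vt^2,4\}.$$

As in (18), it follows that $\sum_j\sigma'_j[h(\cdot-w_j)-h]^2\le C\delta$. Since $\Gamma_{u+w_j}(h)=\Gamma_u(h(\cdot-w_j))$, equations (17) and (21) give

$$\sum_j\sigma'_j\int\|P_u(\Gamma_{u+w_j}(h)-b^2\omega)P_u\|_1\,du\le C_\ell\sqrt\delta. \tag{22}$$

*Step 4: the dual bound.* Apply (8) to $\rho\otimes\rho'$ with

$$y=be^{u+\bar w},\qquad Y=b^{-1}e^{-(u+\bar w)/2}\,h_u\otimes\sigma'^{-1/2}.$$

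The quadratic term integrates to $[h]^2/(2b)\le\kappa b/2$.

By (4) for $\rho'$, the logarithmic term splits over the eigenvectors of $\sigma'$. After substituting $u\to u+w_j$ in the $j$th summand, its integral is

$$b\sum_j\sigma'_j\int e^u\operatorname{Tr}\log\Big(\mathbb 1+b^{-2}e^{-3u/2}\omega^{1/4}\Gamma_{u+w_j}(h)\omega^{1/4}\Big)du.$$

On positive matrices, $A\mapsto\operatorname{Tr}\log(\mathbb 1+A)$ does not increase under compression and is 1-Lipschitz in trace norm. We compress by $P_u$ and replace $\Gamma_{u+w_j}(h)$ by $b^2\omega$. As $\|\omega^{1/4}P_u\|^2\le e^{(u+\ell)/2}$, the replacement costs at most $b^{-1}e^{\ell/2}$ times the left side of (22). Therefore

$$\frac\pi2F(\rho\otimes\rho')\ge b\int_{-\ell}^{\ell}e^{-w}\log(1+e^{3w/2})\,dw-\frac{\kappa b}2-C_\ell\sqrt\delta.$$

By (14), the first two terms together tend to $\kappa b$ as $\ell\to\infty$. Optimising over $\ell$ defines $\varepsilon_0$. ∎

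**Proposition 7 (Saturation by tensor powers).** *Every aperiodic source satisfies $F(\rho^{\otimes n})/N_n\to c_*$. Every source of period $t_0$ satisfies*

$$\liminf_n F(\rho^{\otimes n})/N_n\ge c_*-\varepsilon_0(2e^{-\pi t_0/3}).$$

**Proof.** Standardise $\rho$, and set $t_0=\infty$ in the aperiodic case. Let $\omega_m$ be a Bures optimiser for $m$ copies, with associated measure $\mu_m$. Evaluating (11) at $\omega_m\otimes\sigma^{\otimes j}$ gives

$$N_{m+j}^2\le N_m^2\int\varphi(t)^j\mu_m(dt). \tag{23}$$

Since $0\le\varphi\le1$, the sequence $N_m$ is nonincreasing.

Let $I=\lfloor\log_2n\rfloor-1$. By Lemma 5,

$$\prod_{i=0}^{I-1}\frac{N_{n-2^{i+1}}}{N_{n-2^i}}=\frac{N_{n-2^I}}{N_{n-1}}=O(1).$$

Some factor is therefore $1+O(1/\log n)$. For the corresponding $j=2^i$ and $m=n-2j$, inequality (23) gives

$$\int(1-\varphi^j)\,d\mu_m=O(1/\log n).$$

Apply Lemma 6 to $\rho^{\otimes m}$ and $\rho'=\rho^{\otimes2j}$, with $v=O(j)$. Fix $T<t_0$. By (16) and $\varphi''(0)<0$, there is $a>0$ such that $\varphi(t)\le e^{-at^2}$ on $[-T,T]$. On this interval, $\min\{vt^2,1\}\le C_T(1-\varphi^j)$ uniformly in $j$. Hence

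$$\delta\le O_T(1/\log n)+e^{-\pi T/3}.$$

Letting $T\uparrow t_0$ shows that $\limsup_n\delta\le e^{-\pi t_0/3}$. Lemma 6 and $N_m\ge N_n$ now give the lower bounds. The upper bound is the inequality in Theorem 4. ∎

## V. From hash functions to the free model

We now fix a standardised source and $M\le e^{nR}$ with $R<R_{\rm crit}$. For $x\in\mathcal X^n$, the symbols $\rho_x$ and $B_x$ denote tensor products. Every type of source has $N_n=\Omega(n^{-1/4})$, so exponentially small errors are negligible.

For $\lambda=1-1/\alpha$, define the single-copy quantity

$$Q_\alpha=\sum_x\|\sigma^{-\lambda/2}\rho_x\sigma^{-\lambda/2}\|_\alpha^\alpha.$$

Then $Q_2=1$, and the derivative at $\alpha=2$ is

$$\tfrac12\sum_x\operatorname{Tr}B_x^2\log B_x^2-\tfrac12\operatorname{Tr}\sigma\log\sigma=-\tfrac12R_{\rm crit}.$$

We may therefore fix $\alpha\in(2,3]$ and $\gamma>0$ with

$$M^{\alpha/2-1}Q_\alpha^n\le e^{-\gamma n}. \tag{24}$$

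This is our only use of the restriction on the rate.

### 1. Smoothing is negligible

For any source, take $\Lambda_x$ from (3) and define its **overflow** as

$$\theta=N(\rho)^{-1}\sum_x\operatorname{Tr}\rho_xS_x,\qquad S_x=\big(\Lambda_x-2/\sqrt M\big)_+.$$

**Lemma 8.** *Every source satisfies*

$$(1-\theta)\tfrac12\sqrt M\,N(\rho)\le\hat\pi\le\tfrac12\sqrt M\,N(\rho).$$

*Under (24), the overflow of $\rho^{\otimes n}$ tends to zero.*

**Proof.** The upper bound is Cauchy–Schwarz for the Bures inner product. The tests $T_x=\frac12\sqrt M(\Lambda_x-S_x)$ are feasible and give the lower bound.

Since $1<1/\lambda<2$, we have

$$\sum_xS_x^{1/\lambda}\le M^{1-1/(2\lambda)}\sum_x\Lambda_x^2=M^{1-1/(2\lambda)}\mathbb 1.$$

The Araki–Lieb–Thirring inequality [24] gives $\operatorname{Tr}(\sigma_n^{\lambda/2}S_x\sigma_n^{\lambda/2})^{1/\lambda}\le\operatorname{Tr}\sigma_nS_x^{1/\lambda}$. By Hölder's inequality,

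$$N_n\theta\le Q_\alpha^{n/\alpha}\Big(\sum_x\operatorname{Tr}\sigma_nS_x^{1/\lambda}\Big)^\lambda\le Q_\alpha^{n/\alpha}M^{\lambda-1/2}\le e^{-\gamma n/\alpha}.\qquad∎$$

### 2. Limited independence

**Lemma 9.** *There are universal constants $\epsilon_k\to0$ with the following property. Let $(\xi_x)$ be $k$-wise independent variables as in (5), with $k\ge2$, and let $(\xi'_x)$ be fully independent with the same marginals. Then every source satisfies*

$$\Big|\,\mathbb E\Big\|\sum_x\xi_x\rho_x\Big\|_1-\mathbb E\Big\|\sum_x\xi'_x\rho_x\Big\|_1\Big|\le(\epsilon_k+2\sqrt\theta)N(\rho).$$

**Proof.** Scale so that $N(\rho)=1$, and let $\omega$ be the Bures optimiser. For $\ell>0$, put $P_u=\mathbf 1[u\le\log\omega<u+\ell]$ and

$$\|Y\|_{(\ell)}=\frac1\ell\int\|P_uYP_u\|_1\,du,\qquad Y^\ell=\frac1\ell\int P_uYP_u\,du.$$

Then $\|Y^\ell\|_1\le\|Y\|_{(\ell)}\le\|Y\|_1$. The entries of $Y^\ell$ are $(1-|u_i-u_j|/\ell)_+Y_{ij}$. Since $\varphi_\omega\ge0$ and $-\nu''\le\pi^2\nu$,

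$$\|\rho-\rho^\ell\|_\omega^2\le\frac1{\ell^2}\sum_{x,i,j}\frac{(u_i-u_j)^2|(B^\omega_x)_{ij}|^2}{\cosh\frac{u_i-u_j}2}=-\frac1{\ell^2}\int\nu''\varphi_\omega\,dt\le\frac{\pi^2}{\ell^2}.$$

Next set $\Lambda'_x=\Lambda_x-S_x$ and $\rho'_x=\mathcal J_\omega(\Lambda'_x)$. We have

$$\|\rho-\rho'\|_\omega^2=\sum_x\operatorname{Tr}\omega S_x^2\le\sum_x\operatorname{Tr}\omega\Lambda_xS_x=\theta.$$

By (2), $\mathbb E\|\sum_x\xi_x\rho_x\|_1$ is within $\pi/\ell+\sqrt\theta$ of $\mathbb E\|\sum_x\xi_x\rho'_x\|_{(\ell)}$. The same holds for $\xi'$.

Fix $u$ with $P_u\neq0$, and consider $A_x=e^{-u-\ell}P_u\rho'_xP_u$ on the range of $P_u$. This is the Hermitian part of $C\Lambda'_xP_u$, where $C=e^{-u-\ell}\omega P_u$ is a contraction. Hence $\sum_xA_x^2\le\mathbb 1$ and $\|\xi'_xA_x\|\le2$.

Independent Hermitian matrices satisfy $\mathbb E\operatorname{Tr}e^{\sum Y_x}\le\operatorname{Tr}e^{\sum\log\mathbb Ee^{Y_x}}$ [22]. Since $e^y\le1+y+2y^2$ for $|y|\le2$, the mean spectral distribution $p'$ of $\sum_x\xi'_xA_x$ obeys $\int e^{\pm y}dp'\le e^2$. The mean spectral distribution $p$ of $\sum_x\xi_xA_x$ has the same first $k$ moments.

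For all such pairs, $|\int|y|\,dp-\int|y|\,dp'|\le e_k$ for a universal sequence $e_k\to0$. Indeed, any sequence of pairs with $k\to\infty$ has a weakly convergent subsequence. The two limits have equal moments and one has exponential tails, so they coincide. The bounded second moments then imply convergence of the first absolute moments.

Finally, $\ell^{-1}\int e^{u+\ell}\operatorname{Tr}P_u\,du\le e^\ell$. The claim follows with $\epsilon_k=\inf_\ell(2\pi/\ell+e^\ell e_k)$. ∎

### 3. Non-commuting tensor powers become free

Define a superoperator on a single copy by

$$\mathcal T(Y)=\sigma^{-1/2}\eta(\sigma^{-1/2}Y\sigma^{-1/2})\sigma^{-1/2}.$$

It is positive semidefinite on Hilbert–Schmidt space. It is also similar to $\Psi(Y)=\sum_xL_xYL_x^\dagger$, where $L_x=\sigma^{-3/4}\rho_x\sigma^{-1/4}$. By (4), $\Psi$ is unital and has the faithful invariant state $\sigma$. Thus the spectrum of $\mathcal T$ lies in $[0,1]$.

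The structure theorem for such maps [23] provides a decomposition $E=\bigoplus_aF_a\otimes E_a$ in which

$$L_x=\bigoplus_a\mathbb 1\otimes L_{x,a},\qquad\sigma=\bigoplus_a\omega_a\otimes\sigma_a,$$

and the fixed points of $\Psi$ are $\bigoplus_a\mathcal B(F_a)\otimes\mathbb 1$. Diagonalising the $\omega_a$ gives an orthogonal decomposition $E=\bigoplus_cE_c$, preserved by $\sigma$ and all $\rho_x$. The restriction $\mathcal T_c$ of $\mathcal T$ to operators on $E_c$ has $1$ as a simple eigenvalue.

**Lemma 10.** *If the source is not classical, there is $\beta<1$ such that*

$$\sum_{x\in\mathcal X^n}\|\mathcal T^{\otimes n}(UB_xU')\|_2^2\le\beta^n\|U\|^2\|U'\|^2$$

*for all $U,U'$ that are block diagonal with respect to the subspaces $E_{c_1}\otimes\dots\otimes E_{c_n}$.*

**Proof.** Let $\mathcal B_c$ be the linear map $|x\rangle\mapsto B_x|_{E_c}$ from $\mathbb C^{\mathcal X}$ to Hilbert–Schmidt space. The contribution of one block to the sum is the squared Hilbert–Schmidt norm of the composition

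$$\Big(\bigotimes_i\mathcal T_{c_i}\Big)\circ(Y\mapsto UYU')\circ\Big(\bigotimes_i\mathcal B_{c_i}\Big).$$

For any $0<\epsilon<1$, Hölder's inequality for the Schatten norms of these maps gives the asserted bound with

$$\beta=\sum_c\|\mathcal T_c\|_{2/\epsilon}^2\,\|\mathcal B_c\|_{2/(1-\epsilon)}^2.$$

As $\epsilon\to0$, simplicity of the top eigenvalue gives $\|\mathcal T_c\|^2_{2/\epsilon}=1+o(\epsilon)$. Also,

$$\|\mathcal B_c\|^2_{2/(1-\epsilon)}=\|\mathcal B_c\|_2^2\,\big(1-\epsilon H_c+o(\epsilon)\big),$$

where $H_c$ is the entropy of the normalised squared singular values of $\mathcal B_c$.

We have $\sum_c\|\mathcal B_c\|_2^2=1$. If every $H_c$ vanished, the $\rho_x$ would be proportional on each block and would commute. Hence $\beta<1$ for small $\epsilon$. ∎

**Proposition 11 (Reduction to the free model).** *Assume (24), and let the $\xi_x$ be fully independent. Then $\mathbb E\|\sum_x\xi_x\rho_x\|_1$ and $\mathbb E\|\sum_xg_x\rho_x\|_1$ differ by an amount exponentially small in $n$. If the source is not classical, both are exponentially close to $F(\rho^{\otimes n})$.*

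**Proof.** *Step 1: truncation.* Let $D=e^{nH(\sigma)}$ and $K=e^{\vartheta n}$, with $\vartheta>0$ to be chosen. Let $P$ project onto the eigenvalues of $\sigma_n$ in $[1/(KD),K/D]$. On the range of $P$, define

$$A_x=DP\rho_xP,\qquad\operatorname{tr}=D^{-1}\operatorname{Tr},\qquad X_\zeta=\sum_x\zeta_xA_x,\qquad G_\zeta=(y+iX_\zeta)^{-1},$$

for $\zeta\in\{\xi,g,s\}$. In the free case, $\mathbb E$ stands for $\mathrm{id}\otimes\tau$.

Hölder's inequality gives $\|\sigma_n^{1/4}Y\sigma_n^{1/4}\|_1\le\|Y\|_2$. In each of the three models, $\mathbb E\operatorname{tr}|X_\zeta|$ therefore differs from the untruncated norm by at most

$$\Big(\sum_x\|B_x-PB_xP\|_2^2\Big)^{1/2}\le\big(2\operatorname{Tr}(\mathbb 1-P)\sigma_n\big)^{1/2}.$$

This is exponentially small for each fixed $\vartheta$.

We also have $\operatorname{tr}P\le K$ and $\mathbb E\operatorname{tr}X_\zeta^2\le K$. In the formula

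$$\mathbb E\operatorname{tr}|X_\zeta|=\frac2\pi\int_0^\infty\operatorname{Re}\mathbb E\operatorname{tr}(P-yG_\zeta)\,dy,$$

the values $y\notin[K^{-2},K^2]$ thus contribute $O(1/K)$.

It suffices to compare the quantities $\mathbb E\operatorname{tr}G_\zeta$ on the remaining range with error $O(K^Ce^{-\gamma'n})$, where $C$ and $\gamma'>0$ do not depend on $\vartheta$. We then choose $\vartheta$ small.

*Step 2: from Bernoulli to Gaussian.* Replace the variables one at a time. If $G$ and $G'$ are the resolvents before and after adding a Hermitian matrix $Y$, then

$$G'=G-iGYG-GYGYG-GYGY(G'-G).$$

Interpolating between $\|G'-G\|_\alpha\le y^{-2}\|Y\|_\alpha$ and $\|G'-G\|\le2/y$ bounds the trace of the last term in absolute value by

$$y^{-2}\|Y\|_\alpha^2\,\|G'-G\|_{\alpha/(\alpha-2)}\le2y^{-1-\alpha}\|Y\|_\alpha^\alpha.$$

The other terms have the same expectation for $Y=\xi_xA_x$ and for $Y=g_xA_x$. Furthermore,

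$$\mathbb E|\xi_x|^\alpha\le M^{\alpha/2-1},\qquad\sum_x\operatorname{tr}A_x^\alpha\le K^{\alpha-1}Q_\alpha^n.$$

The required comparison follows from (24).

*Step 3: from Gaussian to free.* Assume that the source is not classical. Write $G=G_g$ and $\bar V=\mathbb EG$. The symmetry $g\to-g$ shows that $\bar V$ is positive definite. With $S=(D\sigma_n)^{1/2}P$, we have $\|S\|^2\le K$ and

$$\eta_A(Y):=\sum_xA_xYA_x=S\,\mathcal T^{\otimes n}(SYS)\,S,\qquad A_x=D^{1/2}S^{1/2}B_xS^{1/2}.$$

In particular, $0\le\eta_A\le K^2$ on Hilbert–Schmidt space.

Apply the Gaussian Poincaré inequality and then Lemma 10, with the block diagonal matrices $U=SGS^{1/2}$ and $U'=S^{1/2}GS$. This gives

$$\mathbb E\|\eta_A(G-\bar V)\|_2^2\le\mathbb E\sum_x\|\eta_A(GA_xG)\|_2^2\le DK^5y^{-4}\beta^n. \tag{25}$$

Gaussian integration by parts in $(y+iX_g)G=P$ gives

$$P=(y+\eta_A(\bar V))\bar V+\mathbb E[\eta_A(G-\bar V)G].$$

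By (25), the matrix $W=(y+\eta_A(\bar V))^{-1}$ therefore satisfies

$$\|W-\bar V\|_2\le D^{1/2}K^{5/2}y^{-4}\beta^{n/2}. \tag{26}$$

Let $V=\mathbb EG_s$, which solves (6) for $\eta_A$, and put $Y=W-V$. Then

$$V^{-1}YW^{-1}=V^{-1}-W^{-1}=\eta_A(W-\bar V)-\eta_A(Y).$$

Pair this identity with $Y$. Since $V^{-1}\ge y$ and $W^{-1}\ge y$, we obtain

$$y^2\|Y\|_2^2\le\operatorname{Tr}YV^{-1}YW^{-1}\le K^2\|Y\|_2\,\|W-\bar V\|_2.$$

Combining this with (26) and $|\operatorname{tr}(\bar V-V)|\le(K/D)^{1/2}\|\bar V-V\|_2$ gives the required error $O(K^C\beta^{n/2})$. ∎

### 4. Proof of the main theorem

**Proof of Theorem 1.** Standardise the source, which does not change the ratios. By (5) and Lemmas 8 and 9, passing to fully independent $\xi_x$ changes $r_n$ by $o(1)$.

Since $N_n=\Omega(n^{-1/4})$, Proposition 11 gives

$$r_n=F(\rho^{\otimes n})/N_n+o(1)$$

for every non-classical source. The tracial case now follows from (9). The aperiodic and periodic cases follow from Theorem 4 and Proposition 7. For classical sources, the first part of Proposition 11 and (10) give the limit $\sqrt{2/\pi}$.

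Finally, Lemma 8 gives $\hat\pi_n=(1+o(1))\frac12\sqrt{M_n}\,N_n$, which proves the last assertion. ∎

## VI. Discussion

For generic i.i.d. sources with $\dim E\ge3$ and rates below the critical rate, almost all of the factor of three in (1) is lost in the converse. The leftover hash lemma of [4], which assumes only 2\*-universality, is asymptotically within $2\log_2(1/c_*)\approx0.13$ bits of what random binning achieves. The corresponding gap for classical side information is $\log_2(\pi/2)\approx0.65$ bits. The lemma is thus more accurate against a generic quantum adversary than against any classical one.

This accuracy depends on using the measured entropy. By Lemma 5, the sandwiched collision bound overestimates the same error by a factor of order $n^{1/4}$.

The result has several limits.

- It is asymptotic, and does not justify inserting $c_*$ into a finite-size security proof.
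- For fixed $k$, the proof only places the limit points within $\epsilon_k$ of the stated values. Families with little independence can do exponentially better on particular sources [5, 6].
- We have not determined the limit for periodic sources. These include every source with qubit side information that is neither classical nor tracial.
- At and above the critical rate, (24) is unavailable, and we make no claim there.

Theorem 4 holds in one shot for free variables. We do not know whether it also holds for Gaussian variables with positive semidefinite coefficients. Propositions 7 and 11 show that the best constant in that inequality is at least $c_*$.
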